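# The price of positive definiteness in geometrical inverse preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a symmetric positive definite matrix $A$ of order $n$ has a sparse symmetric approximate inverse $X$. We ask whether it also has a sparse positive semidefinite one, $Y$, with $\cos(YA,I)$ close to one. It does if $\|I-XA\|_F\le 1$. When $A$ and $X$ have boundedly many nonzeros per row, $\|I-XA\|_F=o(n^{1/4})$ suffices. We prove that both conditions are sharp. In particular, for every $\epsilon>0$ and all large $n$, there are examples in which $X$ has $O_\epsilon(1)$ nonzeros per row and residual at most $1+\epsilon$, while every positive semidefinite $Y$ with $\cos(YA,I)>\epsilon$ has $\Omega_\epsilon(n^2)$ nonzeros. The examples are ill-conditioned, and the bounds concern the cosine rather than the spectrum of $YA$.

## 1 Introduction

Sparse approximate inverses are attractive preconditioners because applying them takes only a matrix-vector product. Most of them are computed by reducing $\|I-XA\|_F$ under a restriction on the fill-in; see, e.g., [1, 5, 8]. When $A$ is symmetric and positive definite (SPD), the conjugate gradient method calls for a definite $X$. A residual below one guarantees nonsingularity [5, 8], but particular algorithms and patterns often give indefinite matrices; see [1] and, for recent experiments, [15]. Factorized approximations [9] are definite, but minimize a different residual.

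Chehab and Raydan [3, 4] approached this difficulty through the geometry of the cone $PSD$ of symmetric positive semidefinite matrices. They minimize $F(X)=1-\cos(XA,I)$ while keeping at most $lfil$ off-diagonal entries per column. Their MinCos method returned a definite matrix in every sparse experiment of [3]. The natural next step would be a guarantee: whenever some sparse symmetric matrix makes $F$ small, a comparably sparse matrix in $PSD$ does too.

In this work we determine how far such a guarantee can go. It holds for elementary reasons if $\|I-XA\|_F\le1$ and, for $A$ and $X$ with boundedly many nonzeros per row, if $\|I-XA\|_F=o(n^{1/4})$. Just beyond either bound, we construct matrices for which every sparse $Y\in PSD$ makes $YA$ almost orthogonal to $I$. In the first case $A$ may be dense, and the obstruction persists up to a constant fraction of all $n^2$ entries of $Y$. In the second it persists up to any prescribed $lfil$. We know of no earlier lower bound of this kind that covers all sparsity patterns, and hence all algorithms.

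The paper proceeds as follows. Section 2 develops the construction and establishes the two thresholds. Section 3 gives a weaker fill-in bound for matrices with polynomial condition number. Section 4 contains some closing comments.

## 2 Sparse approximate inverses in the PSD cone

We use the inner product $\langle U,V\rangle=\operatorname{trace}(V^TU)$, so that
$$\cos(XA,I)=\frac{\operatorname{trace}(XA)}{\sqrt n\,\|XA\|_F}.$$
The Euclidean and spectral norms are written $\|\cdot\|$, and $\kappa$ is the spectral condition number. A matrix is *$s$-sparse* if each row and each column has at most $s$ nonzero entries.

**Remark 2.1.** If $\|I-XA\|_F<\sqrt n$, then the cosine is positive and
$$F(X)\le 1-\cos^2(XA,I)\le \|I-XA\|_F^2/n .$$
Thus $\cos(YA,I)\le\epsilon$ implies $\|I-YA\|_F^2\ge(1-\epsilon^2)n$, which is hardly better than the residual of $Y=0$.

The positive results are immediate. Part (a) is essentially Tarazaga's circular cone around the identity [13].

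**Lemma 2.1.** *Let $A$ be SPD, let $X$ be symmetric, and put $\rho=\|I-XA\|_F$.*

*(a) If $\rho\le1$, then $X\in PSD$.*

*(b) The matrix $Y=XAX$ is in $PSD$ and $\|I-YA\|_F\le2\rho+\rho^2$. Hence $F(Y)\to0$ if $\rho=o(n^{1/4})$. If $A$ and $X$ are $s$-sparse, then $Y$ is $s^3$-sparse.*

**Proof.** The eigenvalues of $A^{1/2}XA^{1/2}$ are those of $XA$, and lie within $\rho$ of $1$. This gives (a). For (b), put $R=I-XA$ and note that $I-YA=2R-R^2$. ∎

### 2.1 Matrices built from linear circuits

A *circuit* is a weighted directed acyclic graph with $m$ inputs and $g$ gates, in which each gate holds the weighted sum of its predecessors. The gate values $z$ and the input $x$ are related by $z=Dx+Lz$, with $L$ strictly lower triangular. Thus $z=\Gamma x$, where $\Gamma=(I-L)^{-1}D$. The circuit has *degree* $\Delta$ if $D$ and $L$ are $\Delta$-sparse.

The outputs are $r$ disjoint groups of gates. Let $E_a$ be the restriction to the $a$-th group, and put
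$$\Phi_a=E_a\Gamma,\qquad K_a=\ker\Phi_1\cap\dots\cap\ker\Phi_a .$$
Given $t\ge1$ and $n\ge m+3g$, define
$$B(x,z)=\Big(t^{r+1}\big(t(I-L)z-Dx\big),\ t^{r+1}E_1z,\ t^{r}E_2z,\ \dots,\ t^2E_rz,\ 0\Big),\qquad G=\begin{pmatrix}I&0\\B&I\end{pmatrix}.$$
The number of zero rows in $B$ is chosen so that $G$ has order $n$. Both $G$ and $G^{-1}$ are $(2\Delta+3)$-sparse. All our examples have the form
$$A=G^{-T}SG^{-1},\qquad S=\operatorname{diag}(S_0,S_1),\tag{1}$$
where $S$ is SPD and $S_0$ has order $m$. For large $t$, the matrix $A$ has widely separated scales. We first show that $YA$ can stay bounded only if $Y$ respects them.

**Lemma 2.2.** *Let $Y$ be symmetric with $\|YA\|_F=1$. Let $W$ be its leading $m\times m$ block, and let $T=WS_0$. Then*
$$\operatorname{trace}(T^2)=\|S_0^{1/2}WS_0^{1/2}\|_F^2\le1,\qquad \cos(YA,I)\le\frac{\operatorname{trace}(T)}{\sqrt n}+\sqrt{1-\frac mn}.\tag{2}$$
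*Moreover, with $\sigma=\kappa(S)^{1/2}$ and $\omega=1+\|\Gamma\|+\|(I-L)^{-1}\|$,*
$$\|\Phi_bTx\|\le 7\sigma\omega^2\|x\|/t\qquad\text{for } x\in K_a,\ b\le a.\tag{3}$$

**Proof.** Put $\widehat W=G^{-1}YG^{-T}$ and $\widehat T=\widehat WS=G^{-1}(YA)G$. The first $m$ rows of $G^{-1}$ are those of $I$, so the leading blocks of $\widehat W$ and $\widehat T$ are $W$ and $T$.

The symmetric matrix $S^{1/2}\widehat WS^{1/2}$ is similar to $YA$, so its squared Frobenius norm is $\operatorname{trace}((YA)^2)\le1$. Its leading block is similar to $T$, and its trailing block has trace at most $\sqrt{n-m}$. This proves (2), and also shows that $\|\widehat T\|\le\sigma$.

Take a unit vector $x\in K_a$. Put $\xi=(x,\Gamma x/t,0)$ and $\widehat T\xi=(x',z',y')$. Then $\|\xi\|\le\omega$ and
$$B(x,\Gamma x/t)=(0,t^r\Phi_1x,\dots,t\Phi_rx,0).$$
The first $a$ outputs vanish, so $\|G\xi\|\le2\omega t^{r-a}$. The last block of $G\widehat T\xi=YAG\xi$ is $B(x',z')+y'$, and $\|y'\|\le\sigma\omega$. Hence
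$$\|B(x',z')\|\le3\sigma\omega t^{r-a}.$$
Reading this inequality block by block gives
$$\|tz'-\Gamma x'\|\le3\sigma\omega^2/t,\qquad \|tE_bz'\|\le3\sigma\omega/t\quad(b\le a).$$
Therefore $\|\Phi_bx'\|\le6\sigma\omega^2/t$. Since $\|x'-Tx\|\le\sigma\omega/t$, inequality (3) follows. ∎

**Lemma 2.3.** *Fix the circuit, $n$, $S$, a number $\gamma\ge0$, and a closed cone $\mathcal W$ of symmetric $m\times m$ matrices. Assume that*
$$\operatorname{trace}(T)\le\gamma\sqrt{m\operatorname{trace}(T^2)}$$
*whenever $W\in\mathcal W$ and $T=WS_0$ leaves every $K_a$ invariant. Let $\epsilon>\gamma+\sqrt{1-m/n}$. Then, for all large $t$, every symmetric $Y\ne0$ with leading block in $\mathcal W$ satisfies $\cos(YA,I)\le\epsilon$.*

**Proof.** Otherwise take counterexamples with $t\to\infty$, scaled so that $\|YA\|_F=1$. By (2), their leading blocks have a limit point $W\in\mathcal W$ with $\operatorname{trace}(T^2)\le1$ and $\operatorname{trace}(T)>\gamma\sqrt m$. By (3), $T$ leaves every $K_a$ invariant, a contradiction. ∎

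### 2.2 Subspaces that determine a sparse matrix

We now need a circuit with few gates whose output subspaces are preserved by no sparse symmetric matrix, apart from multiples of $I$. The identification of a symmetric matrix from its eigenspaces and a known set of zeros is studied in [7]. Here one small circuit must work for all patterns at once. We follow Valiant's idea of placing generic weights on a superconcentrator [14].

A *$p$-superconcentrator* is a directed acyclic graph with $p$ inputs and $p$ outputs in which, for every $j\le p$, any $j$ inputs are joined to any $j$ outputs, in some order, by vertex-disjoint paths. Pippenger [12] proved that there are such graphs with at most $40p$ edges and maximum degree $16$.

**Lemma 2.4.** *For every $\delta>0$ there are integers $h,\Delta$ and a number $c>0$ with the following property. For every large multiple $m$ of $h$, there is a circuit of degree $\Delta$ with at most $\delta m$ gates and linearly independent scalar outputs $v_1^Tx,\dots,v_r^Tx$. If $W$ has at most $cm^2$ nonzero off-diagonal entries, and both $W$ and $W^T$ leave every $V_a=\operatorname{span}(v_1,\dots,v_a)$ invariant, then $W$ is a multiple of $I$.*

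**Proof.** Take $h\ge241/\delta$, $p=m/h$, and $q=\lfloor p/(30h)\rfloor-3$.

*The graph.* We begin with a random concentrator, as in [11]. Join the $m$ inputs to $p$ vertices by three independent random maps, each uniform among the maps whose fibers have size $h$. The probability that some $j\le q+3$ inputs have all their neighbors in a set of $j$ vertices is at most
$$\sum_{j=1}^{q+3}\binom mj\binom pj\Big(\frac jp\Big)^{3j}\le\sum_{j=1}^{q+3}\Big(\frac{e^2hj}{p}\Big)^j<\sum_{j\ge1}4^{-j}<1 .$$
By Hall's theorem, for some choice of maps every set of at most $q+3$ inputs can be matched. Use the $p$ vertices as the inputs of a superconcentrator. Take three copies of this graph, sharing only the original $m$ inputs.

Partition $\{1,\dots,2q+5\}$ into
$$P_1=\{1,2\},\qquad P_2=\{6,8,\dots,2q+4\},\qquad P_3=\{3,4,5\}\cup\{7,9,\dots,2q+5\}.$$
For $j\in P_l$, let the $y_j$ be the values of distinct outputs of the $l$-th copy. Add the output gates
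$$v_a^Tx=y_a-2y_{a+1}+y_{a+2},\qquad 1\le a\le r=2q+3 .$$
There are at most $241p\le\delta m$ gates, and the degree is bounded in terms of $h$. The weights inside the three copies remain free.

*The weights.* Let $\tilde v_a$ be the component of $v_a$ orthogonal to $V_{a-1}$, multiplied by the Gram determinant of $v_1,\dots,v_{a-1}$. By Cramer's rule, its entries are polynomials in the weights.

Fix disjoint sets $I_1,I_2$ of inputs, of sizes $2$ and $q$. Let $Z_0$ be the $2\times m$ matrix of restriction to $I_1$. Consider the linear system
$$\det(Z\tilde v_a,\,Z_0\tilde v_a)=0,\qquad 1\le a\le r,\tag{4}$$
whose unknown is a $2\times m$ matrix $Z$ with zero columns outside $I_1\cup I_2$. Multiples of $Z_0$ always solve it. We exhibit weights for which there are no other solutions.

Choose a set $I_3$ of $q+3$ further inputs. In the $l$-th copy, give weight one to disjoint paths from $I_l$ to the outputs indexed by $P_l$, and weight zero to all other edges. After renumbering the inputs, $y_j=x_j$. The $v_a$ are then independent, and $V_{b-2}$ consists of the vectors supported on $\{1,\dots,b\}$ that are orthogonal to all affine sequences. Hence $\tilde v_{b-2}$ is a nonzero multiple of the vector $f_b$ given by
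$$f_b(j)=3j-b-1\ \ (j<b),\qquad f_b(b)=-\binom{b-1}2,\qquad f_b(j)=0\ \ (j>b).$$
Indeed, $\sum_jf_b(j)=\sum_jjf_b(j)=0$, and $f_b$ is affine on $\{1,\dots,b-1\}$.

The vectors $Z_0f_b=(2-b,5-b)^T$ are pairwise independent. Columns $3,4,5$ of $Z$ vanish, so (4) for $f_3,f_4,f_5$ gives three pairwise independent eigenvectors of the leading $2\times2$ block of $Z$. That block is therefore $\mu I$.

Suppose that $Z-\mu Z_0\ne0$, and let $\zeta$ be its first nonzero column, in position $b$. Then $b\in P_2$, and column $b+1$ vanishes. Since $f_b(b)\neq0$ and $f_{b+1}(b)=2b-2\ne0$, system (4) makes $\zeta$ parallel to both $Z_0f_b$ and $Z_0f_{b+1}$. This is impossible, so $Z=\mu Z_0$.

The rank attained at these weights is certified by a minor that is polynomial in the weights, and so is the independence of the $v_a$. There are finitely many pairs $(I_1,I_2)$. We fix weights at which none of these polynomials vanishes. Then, for every pair, (4) forces $Z$ to be a multiple of $Z_0$.

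*Conclusion.* Choose $c$ so that $cm^2\le q^2/4$ for all large $m$, and let $W$ be as in the statement. It preserves $V_a$ and $V_{a-1}^\perp$, so every $\tilde v_a$ is an eigenvector of $W$. The same holds for $W^T$.

Call a row or column *light* if it has at most $q/2$ nonzero off-diagonal entries. Any two light rows form a solution of (4), with $I_1$ their indices and a suitable $I_2$. They are therefore the corresponding rows of one multiple of $I$. The same holds for columns.

Fewer than $q/2$ columns are not light, and we have just shown that they contain all the nonzero off-diagonal entries. Consequently every row is light, and $W$ is a multiple of $I$. ∎

### 2.3 The threshold for general matrices

The next lemma chooses $S$ so that $A$ has a very accurate sparse approximate inverse with one negative eigenvalue.

**Lemma 2.5.** *Consider a circuit with at most $\delta m$ gates, where $\delta\le1/10$. At least half of the indices $i\le m$ have the following property. Let $J_\theta$ be the identity of order $m$ with its $i$-th diagonal entry replaced by $\theta$. For every $\theta\in[-1,-1/2]$ there is an SPD matrix $S_0$ such that*
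$$\|S_0\|\le6,\qquad\|S_0^{-1}\|\le2/\delta,\qquad S_0^{-1}\Gamma^T=J_\theta\Gamma^T.\tag{5}$$
*Moreover, for $S_1=I$ and every $t$, the matrix $X=G\operatorname{diag}(J_\theta,I)G^T$ satisfies $\|I-XA\|_F\le1/(1-5\delta)$.*

**Proof.** Let $\Pi$ be the orthogonal projector onto $\ker D$. Since $\operatorname{trace}(I-\Pi)\le\delta m$, at least half of the indices satisfy $\Pi_{ii}\ge1-2\delta$. For such an $i$, the unit vector $u=\Pi e_i/\|\Pi e_i\|$ has $u_i^2=\Pi_{ii}$. Hence
$$\nu:=\delta+u^TJ_\theta^{-1}u\le-(1-5\delta)/|\theta|.$$
The matrix $J_\theta+uu^T/\delta$ has at least $m-1$ positive eigenvalues and determinant $\theta\nu/\delta>0$, so it is SPD. Let $S_0$ be its inverse. The Sherman–Morrison formula gives
$$I-J_\theta S_0=uu^TJ_\theta^{-1}/\nu,\qquad \|I-J_\theta S_0\|_F\le1/(1-5\delta)\le2 .$$
Together with $\Gamma u=0$, this yields (5).

Finally, $I-XA=G\operatorname{diag}(I-J_\theta S_0,0)G^{-1}$. The matrix $G$ fixes $(u,0,0)$ because $Du=0$, and the first $m$ rows of $G^{-1}$ are those of $I$. Thus $I-XA=\operatorname{diag}(I-J_\theta S_0,0)$. ∎

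**Theorem 2.1.** *For every $\epsilon\in(0,1)$ there are $C_\epsilon,c_\epsilon>0$ such that, for all large $n$, there exist an SPD matrix $A$ of order $n$ and a symmetric $C_\epsilon$-sparse matrix $X$ with*
$$\|I-XA\|_F\le1+\epsilon,$$
*while $\cos(YA,I)\le\epsilon$ for every nonzero $Y\in PSD$ with at most $c_\epsilon n^2$ nonzero entries.*

**Proof.** Apply Lemma 2.4 with $\delta=\epsilon^2/10$, taking for $m$ the largest multiple of $h$ with $(1+3\delta)m\le n$. For large $n$, we have $1-m/n\le4\delta<\epsilon^2$ and $m\ge n/2$. Put $V=[v_1,\dots,v_r]$ and choose $i$ as in Lemma 2.5.

For each set of at most $cm^2$ off-diagonal positions, consider the linear system
$$WV=J_\theta VP.\tag{6}$$
Its unknowns are an upper triangular $P$ and a symmetric $W$ supported on those positions and the diagonal. The pair $(W,P)=(J_\theta,I)$ is always a solution. For $\theta=1$, Lemma 2.4 shows that the solution space has dimension one. The coefficients are polynomial in $\theta$, so the dimension is one for all but finitely many $\theta$. Fix $\theta\in[-1,-1/2]$ for which this holds for every set of positions.

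Take $S$ and $X$ from Lemma 2.5. Then $X$ is $(2\Delta+3)^2$-sparse, and its residual is at most $1+\epsilon$.

Let $\mathcal W$ consist of the $m\times m$ matrices in $PSD$ with at most $cm^2$ nonzero entries. Suppose that $W\in\mathcal W$ and that $WS_0$ preserves every $K_a=V_a^\perp$. Then $S_0WV=VP$ with $P$ upper triangular, which by (5) is (6). Hence $W$ is a multiple of the indefinite matrix $J_\theta$, and so $W=0$. Lemma 2.3 with $\gamma=0$ completes the proof, with $c_\epsilon=c/4$. ∎

**Remark 2.2.** In this example $Y=GG^T$ is SPD and $C_\epsilon$-sparse. The product $YA$ is similar to $S$, and $S-I$ has rank at most two. With this preconditioner, the conjugate gradient method terminates within three steps in exact arithmetic. Nevertheless $F(Y)\ge1-\epsilon$. The merit function thus rejects an almost ideal definite preconditioner, while assigning the value $O(1/n)$ to an indefinite one.

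### 2.4 The threshold for sparse matrices

For sparse $A$, we show that the squaring in Lemma 2.1(b) cannot be avoided. The circuit will force the preconditioner to be a polynomial in a tridiagonal matrix, up to a fixed factor, and sparsity will bound the degree. Positivity then makes the polynomial grow at least quadratically.

**Lemma 2.6.** *Let $d_1,\dots,d_k$ be distinct, with $k\ge s(s+1)$, and let $\deg p<k$. If the upper triangular matrix of divided differences $p[d_i,\dots,d_j]$ is $s$-sparse, then $\deg p<s^2$.*

**Proof.** Among $s+1$ consecutive blocks of length $s$ in the first row, one is zero. So that row vanishes in positions $l+1,\dots,l+s$ for some $l\le s^2$. By Newton's formula, $p$ agrees at $d_1,\dots,d_{l+s}$ with a polynomial $p_0$ of degree less than $l$.

If $p\ne p_0$, let $j>l+s$ be the first index with $p(d_j)\ne p_0(d_j)$. For every $i\le j-l$,
$$p[d_i,\dots,d_j]=(p-p_0)[d_i,\dots,d_j]\ne0 .$$
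Thus column $j$ has more than $s$ nonzero entries, a contradiction. ∎

**Lemma 2.7.** *Let $0<\gamma<1$ and $k\ge48s^2/\gamma^2$. There exist a diagonal sign matrix $J$ and a tridiagonal SPD matrix $H$, both of order $k$, such that $M=JH$ satisfies*
$$\|I-M\|_F^2\le49s^6\sqrt k/\gamma$$
*and has the following property. If $W\in PSD$ is $s$-sparse and $T=WH$ commutes with $M$, then $\operatorname{trace}(T)\le\gamma\sqrt{k\operatorname{trace}(T^2)}$.*

**Proof.** Put $\ell=s^2$ and $\Lambda=6\ell k^{1/4}/\sqrt\gamma$. Choose nodes $d_1,\dots,d_k$ consisting of:

- the $2\ell$ Chebyshev nodes $\Lambda\cos\frac{(2j-1)\pi}{4\ell}$, whose moduli are at least $\Lambda/(2\ell)\ge3$;
- the node $-1$;
- $k-2\ell-1$ distinct nodes in $[1,1+1/k]$.

Then $\sum_j(1-d_j)^2\le\ell\Lambda^2+2\ell+5\le43s^6\sqrt k/\gamma$.

We claim that if $\deg f\le\ell$, $f(0)=0$, and $f(-1)\ge0$, then
$$\sum_jf(d_j)\le\frac\gamma2\Big(k\sum_jf(d_j)^2\Big)^{1/2}.\tag{7}$$
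Normalize so that $\sum_jf(d_j)^2=1$, and expand $f(\Lambda x)=\sum_{i\le\ell}c_i\mathcal T_i(x)$ in Chebyshev polynomials. Discrete orthogonality gives $\ell\sum_ic_i^2\le1$, so $\sum_i|c_i|\le\sqrt2$. The relations
$$(1-x^2)\mathcal T_i''=x\mathcal T_i'-i^2\mathcal T_i,\qquad|\mathcal T_i'|\le i/\sqrt{1-x^2}$$
give $|\mathcal T_i''|\le2i^2$ on $[-1/2,1/2]$. Hence $|f''|\le3\ell^2/\Lambda^2$ on $[-1,2]$. For $d\in[1,2]$,
$$\frac{f(d)}{d(d+1)}+\frac{f(-1)}{d+1}=f[-1,0,d]\le\frac{3\ell^2}{2\Lambda^2},$$
and so $f(d)\le9\ell^2/\Lambda^2=\gamma/(4\sqrt k)$. The other $2\ell+1$ nodes contribute at most $\sqrt{3\ell}\le\gamma\sqrt k/4$ to the sum. This proves (7).

Let $J=\operatorname{diag}(\operatorname{sign}d_j)$. Let $H_\tau$ be tridiagonal, with diagonal entries $|d_j|$ and adjacent entries $\tau>0$. For small $\tau$, it is SPD and $M_\tau=JH_\tau$ satisfies the norm bound. Suppose that the trace inequality fails for matrices $W_\tau$ along a sequence $\tau\to0$.

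The matrix $M_\tau$ is invertible, and it is nonderogatory because it is irreducible and tridiagonal. Since $W_\tau J=T_\tau M_\tau^{-1}$ commutes with it, $W_\tau J=p_\tau(M_\tau)$ with $\deg p_\tau<k$. After positive scaling and passing to a subsequence, $p_\tau\to p\ne0$.

A diagonal similarity turns $M_\tau$ into a matrix with diagonal entries $d_j$, superdiagonal entries $1$, and subdiagonal entries $\pm\tau^2$. These matrices converge to a bidiagonal matrix $M_0$. Diagonal similarities preserve zero patterns, so $p(M_0)$ is $s$-sparse. By Opitz's formula [6], its entries are $p[d_i,\dots,d_j]$ for $i\le j$. Lemma 2.6 gives $\deg p<\ell$.

Put $f(x)=xp(x)$. The eigenvalues of $T_\tau=W_\tau H_\tau$ are nonnegative and converge to the numbers $f(d_j)$, which are not all zero. Hence $f(-1)\ge0$ and
$$\sum_jf(d_j)\ge\gamma\Big(k\sum_jf(d_j)^2\Big)^{1/2}>0,$$
contradicting (7). ∎

**Theorem 2.2.** *For every $\epsilon\in(0,1)$ there is $C_\epsilon$ with the following property. For all integers $s\ge1$ and $n\ge C_\epsilon s^3$, there exist an SPD matrix $A$ and a symmetric matrix $X$ of order $n$, both $C_\epsilon$-sparse, with*
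$$\|I-XA\|_F\le C_\epsilon s^4n^{1/4},$$
*while $\cos(YA,I)\le\epsilon$ for every nonzero $s$-sparse $Y\in PSD$.*

**Proof.** Implied constants depend only on $\epsilon$. Put $\gamma=\epsilon/2$ and $\delta=\epsilon^2/30$. Take a circuit from Lemma 2.4 with $\max(s/c,1/\delta)\le m=O(s)$, and put $k=\lfloor n/((1+6\delta)m)\rfloor$. If $C_\epsilon$ is large, then $k\ge\max(48s^2/\gamma^2,1/\delta)$, and so $1-mk/n\le7\delta<\epsilon^2/4$. Take $J,H,M$ from Lemma 2.7.

Run $k$ copies of the circuit in parallel, so that every input $x_j$ and every gate holds a vector of $\mathbb R^k$. Then $K_a=V_a^\perp\otimes\mathbb R^k$ for $a\le r$. Since $\dim V_r^\perp\ge2$, two coordinates, say the first two, are linearly independent on $V_r^\perp$. Add one last output group, computing $x_1-Mx_2$. The new circuit has $mk$ inputs, at most $2\delta mk$ gates, and degree $O(1)$.

Define $A$ by (1) and put $X=G\widehat JG^T$, where
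$$S=\operatorname{diag}(H,\dots,H,I),\qquad\widehat J=\operatorname{diag}(J,\dots,J,I).$$
The identity blocks correspond to the zero rows of $B$. Both $A$ and $X$ are $O(1)$-sparse. Apart from that trailing identity, $G$ consists of $k\times k$ blocks that are polynomials in $M$. It therefore commutes with $\widehat JS$, and $XA=\widehat JS$ for every $t$. Since $n/k=O(s)$,
$$\|I-XA\|_F^2\le\frac nk\,\|I-M\|_F^2=O(s^{13/2}\sqrt n).$$

Now let $W\in PSD$ be $s$-sparse of order $mk$, and suppose that $T=W(I\otimes H)$ preserves $K_1,\dots,K_{r+1}$. For $a\le r$, the matrix $I\otimes H$ maps $K_a$ onto itself. Thus $W$ preserves $K_a$ and, by symmetry, $V_a\otimes\mathbb R^k$.

Write $W=\sum_{i,j}W^{ij}\otimes e_ie_j^T$. Each $W^{ij}$ has at most $sm\le cm^2$ nonzero entries. Both it and its transpose $W^{ji}$ preserve every $V_a$. Lemma 2.4 gives $W=I\otimes W_0$, where $W_0\in PSD$ is $s$-sparse. Hence $T=I\otimes T_0$ with $T_0=W_0H$.

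For every $y\in\mathbb R^k$, some $x\in K_{r+1}$ has $x_2=y$ and $x_1=My$. Invariance of $K_{r+1}$ gives $T_0My=MT_0y$. By Lemma 2.7,
$$\operatorname{trace}(T)\le m\gamma\sqrt{k\operatorname{trace}(T_0^2)}=\gamma\sqrt{mk\operatorname{trace}(T^2)}.$$
Lemma 2.3 now applies. ∎

**Remark 2.3.** For fixed $0<\eta<1/4$, take $s$ of order $n^{\eta/4}$. Then $\|I-XA\|_F\le n^{1/4+\eta}$, so $F(X)\to0$. Yet no matrix in $PSD$ reaches a cosine above $\epsilon$ unless $lfil=\Omega_\epsilon(n^{\eta/4})$.

## 3 Examples with polynomial condition number

The compactness argument of Section 2 gives no bound on $\kappa(A)$. We now replace Lemma 2.4 by a quantitative statement, at the cost of a weaker bound on the fill-in. We use two known results.

- If $U$ is Haar distributed on $SO(N)$, $N\ge3$, and $\phi$ is $\lambda$-Lipschitz for the Frobenius norm, then $\Pr(|\phi(U)-\mathbb E\phi|>u)\le2e^{-c_0Nu^2/\lambda^2}$ for an absolute constant $c_0>0$ [10, Chapter 5].
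- Let a zero-one matrix $H$ have $d$ ones per row, and suppose that any $j\le s$ rows meet at least $3dj/4$ columns. Then $\|w^TH\|_1\ge(d/2)\|w\|_1$ whenever $w$ has at most $s$ nonzero entries [2].

**Lemma 3.1.** *For large even $N$ there are $N\times(N/2)$ matrices $Q,Q'$ with orthonormal columns such that:*

*(a) $\|W\|_F\le3\|(I-QQ^T)WQ\|_F$ for every symmetric $N^{0.46}$-sparse $W$ with zero trace;*

*(b) $\|y^TQ+y'^TQ'\|\ge\frac12\|(y,y')\|$ whenever $(y,y')$ has at most $N^{0.46}$ nonzero entries.*

**Proof.** Take the first $N/2$ columns of two independent Haar matrices. The Gram matrix of the $2N$ rows of $Q$ and $Q'$ has mean $I/2$. With probability tending to one, all its entries are within $O(\sqrt{\log N/N})$ of their means. Gershgorin's theorem then gives (b).

For (a), put $R=2QQ^T-I$. Let $P,P'$ be $1$-sparse matrices with entries in $\{0,\pm1\}$, having $p$ and $p'$ nonzero entries. The function $\phi=\langle P,RP'R\rangle$ of the Haar matrix is $4\sqrt{\min(p,p')}$-Lipschitz. There are at most $(2N^2)^{p+p'}$ such pairs. By a union bound, with probability tending to one they all satisfy
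$$|\phi-\mathbb E\phi|=O\big(\sqrt{\log N/N}\big)\,\|P\|_F\|P'\|_F.\tag{8}$$

A $1$-sparse matrix with moduli $a_1\ge a_2\ge\dots$ equals $\sum_j(a_j-a_{j+1})P_j$, where $P_j$ holds the signs of its $j$ largest entries. Moreover,
$$\sum_j(a_j-a_{j+1})\sqrt j\le\sum_j\frac{a_j}{\sqrt j}\le\sqrt{1+\log N}\,\|a\|.$$
By König's edge-coloring theorem, an $s$-sparse matrix is a sum of $s$ matrices that are $1$-sparse and have disjoint supports. Therefore (8) implies, for all $N^{0.46}$-sparse $W$ simultaneously,
$$|\langle W,RWR\rangle-\mathbb E\langle W,RWR\rangle|=O\big(N^{-0.04}\log^{3/2}N\big)\|W\|_F^2 .$$

The group $SO(N)$ acts irreducibly on the symmetric matrices with zero trace. On that space, the map $W\mapsto\mathbb E(RWR)$ is self-adjoint and commutes with the action, so it is a multiple of the identity. Its trace is $N/2-1$, so the multiple is $O(1/N)$. For $W$ as in (a) and large $N$, we conclude that
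$$4\|(I-QQ^T)WQ\|_F^2=\|W\|_F^2-\langle W,RWR\rangle\ge\tfrac12\|W\|_F^2 .\qquad∎$$

**Theorem 3.1.** *For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that, for all large $n$, there exist an SPD matrix $A$ of order $n$ with $\kappa(A)\le n^{100}$ and a symmetric $C_\epsilon$-sparse $X$ with $\|I-XA\|_F\le1+\epsilon$, while $\cos(YA,I)\le\epsilon$ for every nonzero $n^{1/5}$-sparse $Y\in PSD$.*

**Proof.** Implied constants depend only on $\epsilon$, and matrix errors are measured in the spectral norm. Put
$$\delta=\frac{\epsilon^2}{10},\quad m=\Big\lfloor\frac n{1+3\delta}\Big\rfloor,\quad s=\lfloor n^{1/5}\rfloor,\quad N=2\lfloor n^{9/20}\rfloor,\quad\tau=n^{-3},\quad t=n^8 .$$
For large $n$, we have $21(s+1)\le N^{0.46}$.

Let $H$ be an $(m-N)\times N$ zero-one matrix with $20$ ones placed at random in each row. The probability that some $j\le s+1$ rows meet fewer than $15j$ columns is at most
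$$\sum_{j=1}^{s+1}n^j2^{20j}(40j/N)^{5j}=o(1).$$
Fix $H$ for which this does not happen, and note that $\|H\|=O(\sqrt n)$. With $Q,Q'$ from Lemma 3.1, define
$$V=\begin{pmatrix}Q\\ \tau HQ'\end{pmatrix}.$$

We compute $V^Tx=Q^Tx_1+\tau Q'^T(H^Tx_2)$ as a single output group. Each entry of $H^Tx_2$ is accumulated along a chain of gates, adding up to $\lceil40/\delta\rceil$ inputs at a time. The dense products then use chains of copies followed by chains of partial sums. The circuit has degree $O(1)$ and at most $\delta m/2+O(N^2)\le\delta m$ gates. Its weights have modulus at most one, and two gates are joined by at most one path. Hence $\omega=O(n)$.

Apply Lemma 2.5 with $\theta=-1$ and an index $i>N$, and write $J=J_\theta=\operatorname{diag}(I,J_2)$. This gives $A$ and the required $X$. Since $\|G^{\pm1}\|=O(t^3)$, we have $\kappa(A)=O(n^{96})$.

Let $Y\in PSD$ be $s$-sparse with $\|YA\|_F=1$, and let $W$ be its leading block. By (2) and (5), $\|W\|=O(1)$. By (3), $\|V^TWS_0x\|=O(\tau^2)\|x\|$ for $x\in\ker V^T$. Transposing and using (5), we obtain a matrix $P$ with
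$$WV=JVP+O(\tau^2).\tag{9}$$

Partition $W$ according to the two blocks of $V$. The first block row of (9) gives $W_{11}Q=QP+O(\tau\sqrt n)$. Put $\mu=\operatorname{trace}(W_{11})/N$. Lemma 3.1(a), applied to $W_{11}-\mu I$, gives
$$W_{11}=\mu I+O(\tau n),\qquad\text{and hence}\qquad P=\mu I+O(\tau n).$$
The second block row of (9) now becomes
$$\tau^{-1}W_{21}Q+(W_{22}-\mu J_2)HQ'=O(\tau n^{3/2}).$$
For each row $w^T$ of $W_{22}-\mu J_2$, Lemma 3.1(b) gives $\|w^TH\|=O(\tau n^{3/2})$. The expansion of $H$ then gives $\|w\|_1\le\sqrt N\,\|w^TH\|=O(1/n)$.

Thus every diagonal entry of $W$ is within $O(1/n)$ of the corresponding entry of $\mu J$. The diagonal of $W$ is nonnegative and that of $J$ has both signs, so $\mu=O(1/n)$. Consequently $\operatorname{trace}(WS_0)\le6\operatorname{trace}(W)=O(1)$. By (2), for large $n$,
$$\cos(YA,I)\le O(n^{-1/2})+\sqrt{4\delta}\le\epsilon .\qquad∎$$

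## 4 Final remarks

We have located the accuracy at which a sparse symmetric approximate inverse guarantees a sparse positive semidefinite one with a small angle. The critical residual is exactly $1$ for general SPD matrices, and it is of order $n^{1/4}$ for matrices with boundedly many nonzeros per row. Beyond these values, no choice of search direction, step length, or dropping rule can supply such a guarantee, for MinCos or for any other method.

These are worst-case results for very ill-conditioned matrices, and they do not conflict with the experiments of [3]. As Remark 2.2 shows, they limit what the cosine and the Frobenius residual can certify, and do not exclude definite preconditioners with a good spectrum. We have not optimized the exponent of $s$ in Theorem 2.2 or the exponents in Theorem 3.1. We leave open whether the quadratic bound of Theorem 2.1 can hold with a polynomial condition number.
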